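\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sV}{\mathsf V}
\newcommand{\sK}{\mathsf K}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}

\begin{document}

\title{Covert Key Agreement over Thermal-Loss Bosonic Channels: Deadline--Correlation Limits and a $\sqrt n\log n$ Law for Independent Backgrounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
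\maketitle

\begin{abstract}
We consider covert generation of a secret key over $n$ uses of a known thermal-loss bosonic channel, with public discussion and without pre-shared entanglement. The warden is passive and does not hold a purification of the noise. Let $r$ be the correlation between the thermal backgrounds of the receiver and the warden, and suppose that the sender must measure her quantum memory every $L\ge\log n$ uses. When $r\to0$, the optimal net key length is asymptotic to an explicit constant times $\sqrt n\log\min\{\sqrt n,L,r^{-2}\}$. With independent backgrounds and no deadline, the square-root law therefore fails. A key of length $\Theta(\sqrt n\log n)$ can be generated from no initial secret, even over an entanglement-breaking channel, and its coefficient equals the entanglement-assisted covert capacity. In contrast, every fixed $r\ne0$ limits the net key to $O(\sqrt n)$. Both converses allow arbitrary input states, quantum memory at the receiver, and two-way discussion between uses. They rest on a method of types for photon numbers in adaptive protocols and, for correlated backgrounds, on reverse hypercontractivity.
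\end{abstract}

\begin{IEEEkeywords}
Bosonic channels, covert communication, secret-key agreement, quantum memory, square-root law.
\end{IEEEkeywords}

\section{Introduction}

A sender Alice who hides from a warden Willie in thermal noise can emit about $\sqrt n$ photons in $n$ channel uses. If the receiver Bob also sees thermal noise, each photon carries a bounded amount of information, and the square-root law follows \cite{Bash2015,Bullock2020,Gagatsos2020}. Pre-shared entanglement raises the payload to $\Theta(\sqrt n\log n)$ \cite{Gagatsos2020}, but it must first be delivered to Bob. Most unassisted schemes consume a secret key instead. For example, the deadline-constrained block-activity codes of Qian and Qian \cite{Qian2026} use $O(\sqrt n)$ key bits to send $\Theta(\sqrt n/\log n)$ nats, and that work leaves the minimum key order open. Here we ask how much key the channel itself can produce covertly when no entanglement is shared.

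Covert key generation has been studied before. The first protocols consumed more key than they produced \cite{Arrazola2016}. Tahmasbi and Bloch \cite{TB2019} included the public discussion in the covertness criterion and obtained key expansion on the $\sqrt n$ scale for classical--quantum channels. Their reverse-reconciliation protocol needs Bob's and Willie's idle outputs to be independent, which fails for the usual beam-splitter model \cite[Remark~2]{TB2020}. The model of \cite{Qian2026} has two temperatures, one for the transmitter and one for the environment. Its idle outputs are independent exactly when the temperatures agree. We show that this condition decides the \emph{order} of the key length.

The mechanism reverses the modulation of \cite{Qian2026}, in which a shared Gaussian symbol displaces a thermal state. Alice sends one arm of a two-mode squeezed vacuum of energy $E$, and Bob heterodynes it. Her other arm, the idler, is then a thermal state displaced by Bob's Gaussian outcome \cite{Shi2022}. The noise in the idler is only $O(E)$, however noisy the channel is. A photon found among $d$ stored idlers can therefore reveal about $\log d$ nats of Bob's record.

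Three effects limit $d$. Covertness gives about one photon per $\sqrt n$ uses. A deadline lets Alice store only $L$ idlers. A background correlation $r$ lets Willie learn about $r^2$ nats of Bob's record per use. Our main result is that, for $r\to0$ and $L\ge\log n$, the optimal net key length is
\begin{equation}
(1+o(1))\,\frac{\eta}{N_B+1}\sqrt{\frac{\delta n}{c_W}}\;
\log\min\{\sqrt n,\,L,\,r^{-2}\}.
\label{eq:main}
\end{equation}
Here $\eta$ and $N_B$ are Bob's transmissivity and noise, $\delta$ is the relative-entropy covertness budget, and $c_W$ is Willie's quadratic cost coefficient. For fixed $r\ne0$, no protocol exceeds $O(\sqrt n)$.

The optical ingredients are known. We use the correlation-to-displacement conversion of Shi, Zhang, and Zhuang \cite{Shi2022} and Guha's Hadamard receiver \cite{Guha2011}, which \cite{Shi2022} combines for entanglement-assisted communication. Reverse reconciliation with a stored idler appears in \cite{Pirandola2009,Pan2020}, and key from unentangled states under trusted noise is discussed in \cite{Pirandola2014}. Hiding a transmission pattern with a short seed follows \cite{TB2020}. Existing energy-constrained converses \cite{Davis2018,Pirandola2026} give the eavesdropper a purification, so they do not bound the key against our weaker warden. Our converse borrows the conditional-independence test of \cite{TW2015}. Hypercontractivity and its reverse form have been used for other converses in \cite{LCV2015,LHV2019}.

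There are three contributions. First, Theorem~\ref{thm:ach} achieves \eqref{eq:main} with messages from Bob only, and with no initial secret when $r=0$. Second, Theorem~\ref{thm:conv} proves the matching converse for interactive protocols, together with the square-root bound for correlated backgrounds. Third, Proposition~\ref{prop:key} shows that the key order used in \cite{Qian2026} is necessary when $\eta\le1/2$.

Throughout, the channel is known and Willie is passive. As in \cite{TB2019}, the public discussion is visible, but it must look like random bits unrelated to Willie's light. Equation~\eqref{eq:main} concerns key generation and does not assert that Alice can send a message of that length.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:ach} and~\ref{sec:conv} treat achievability and the converse. Section~\ref{sec:activity} returns to block-activity codes, and Section~\ref{sec:conclusion} discusses what remains open. The appendices contain the longer proofs.

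\section{Operational Model}
\label{sec:model}

Logarithms are natural, $D$ denotes relative entropy, and $\pi$ denotes a uniform distribution. We write $\tau_N$ for the thermal state of mean photon number $N$, $\ket\alpha$ for a coherent state, and $\hat N$ for the total photon number. A \emph{standard} vector has independent $\CN(0,1)$ entries. The symbols $G,G_1,G_2$ denote independent standard vectors.

\subsection{Thermal-loss channel with two backgrounds}

Fix $\eta,a_W>0$ with $\eta+a_W\le1$, and fix $N_B,N_W>0$. One use of the channel acts as
\begin{equation}
\ket\alpha\longmapsto
\ket{\sqrt\eta\,\alpha+Z_B}_B\,\ket{\sqrt{a_W}\,\alpha+Z_W}_W ,
\label{eq:channel}
\end{equation}
averaged over an unobserved circular Gaussian pair $(Z_B,Z_W)$. The pair has variances $N_B,N_W$ and correlation coefficient $r\in[-1,1]$, and it is independent across uses. Alice may send any quantum state, and her innocent input is the vacuum. We allow $r=r_n$ to depend on $n$.

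\begin{remark}[Two-temperature beam splitter]
\label{rem:two}
In \cite{Qian2026}, Alice displaces a thermal state $\tau_{\bar n_{\rm in}}$, which a beam splitter mixes with an environment state $\tau_{\bar n_{\rm env}}$. Regard $\bar n_{\rm in}$ as additive transmitter noise that Alice neither controls nor observes. This gives \eqref{eq:channel} with $a_W=1-\eta$ and
\begin{gather*}
N_B=\eta\bar n_{\rm in}+(1-\eta)\bar n_{\rm env},\qquad
N_W=(1-\eta)\bar n_{\rm in}+\eta\bar n_{\rm env},\\
r=\sqrt{\eta(1-\eta)}\,(\bar n_{\rm in}-\bar n_{\rm env})/\sqrt{N_BN_W}.
\end{gather*}
The model of \cite{Bullock2020,Gagatsos2020} has $\bar n_{\rm in}=0$ and $r=-1$. Equal temperatures give $r=0$. So do two receivers that see independent backgrounds.
\end{remark}

Willie's idle state is $\tau=\tau_{N_W}$ per use. His cost function
\[
g(E)=D(\tau_{N_W+a_WE}\|\tau)=c_WE^2+O(E^3),\qquad
c_W=\frac{a_W^2}{2N_W(N_W+1)},
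\]
is increasing and convex \cite[Lemma~1]{Qian2026}.

\subsection{Key agreement with block deadlines}

Alice and Bob share a secret seed, uniform on $J$ values, and nothing else. The case $J=1$ means that there is no seed. Before, between, and after the $n$ uses, they apply local quantum instruments and exchange authenticated public messages on a fixed schedule. The transcript $F$ takes finitely many values. At the end they output keys $S_A,S_B\in\{1,\dots,M\}$. The \emph{net key length} is
\[
\ell_n=\log M-\log J .
\]

A protocol has \emph{deadline} $L=L_n$ if the uses are divided in advance into consecutive blocks of at most $L$ uses, and Alice carries only a countable classical memory from one block to the next. She may complete any discussion about a block before measuring. Bob's memory is unrestricted. Taking $L=n$ imposes no restriction.

Let $W$ denote all of Willie's modes, and fix $\delta>0$. A sequence of protocols is \emph{admissible} if, for some $\epsilon_n\to0$ and all large $n$,
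\begin{align}
\Prb(S_A\ne S_B)&\le\epsilon_n,\label{eq:rel}\\
D(\rho_{S_BFW}\|\pi\otimes\rho_{FW})&\le\epsilon_n,\label{eq:sec}\\
D(\rho_{FW}\|\pi\otimes\tau^{\otimes n})&\le\delta.\label{eq:cov}
\end{align}
These follow the reliability, secrecy, and covertness criteria of \cite{TB2019}. With $0^{-2}=\infty$, put
\begin{equation}
p=\frac{\eta}{N_B+1},\qquad
k_n=\sqrt{\frac{\delta n}{c_W}},\qquad
\Lambda=\log\min\{\sqrt n,L_n,r_n^{-2}\}.
\end{equation}
Then \eqref{eq:main} reads $(1+o(1))pk_n\Lambda$. Constants in $O(\cdot)$ never depend on $n$, $r_n$, or $L_n$.

\section{Achievability with Block-Local Measurements}
\label{sec:ach}

We first describe one active slot. We then hide the positions of the active slots and the content of Bob's messages, and finally extract the key.

\subsection{One active slot}

A slot has $d=Rd_0$ uses, where $R$ is a power of two. At each use Alice sends one arm of a two-mode squeezed vacuum with mean photon number $E$. Bob heterodynes and normalizes his outcomes to a standard vector $Y\in\mathbb C^d$. By Gaussian conditioning \cite[Appendix~A]{Shi2022}, the idlers given $Y$ are a mixture of coherent states with amplitude
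\begin{equation}
\beta=\sqrt{E'}\,\overline Y+\sqrt{E-E'}\,G,\qquad
E'=\frac{\eta E(E+1)}{N_B+1+\eta E}\in[pE,E].
\label{eq:idler}
\end{equation}

Bob quantizes every real and imaginary part into $2n$ equiprobable intervals, each represented by its conditional mean. This quantizer is odd and never outputs zero, and its mean-square error tends to zero. Split the result into $R$ groups $\hat Y_1,\dots,\hat Y_R\in\mathbb C^{d_0}$.

The rows $\chi_h$ of the $R\times R$ Sylvester--Hadamard matrix form a group. It acts freely on quantized vectors by multiplying $\hat Y_j$ by the sign $\chi_h(j)$. Let $C$ be the orbit of $\hat Y$, with a fixed representative $(x_1,\dots,x_R)$, and define $H$ by $\hat Y_j=\chi_H(j)x_j$. The pair $(C,H)$ is uniform. The symbol $H$ is Bob's raw key.

Once Alice learns $C$, she forms the orthonormal modes
\[
e_h=R^{-1/2}\bigl(\chi_h(j)\,\overline{x_j}/\norm{x_j}\bigr)_{j=1}^R .
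\]
She completes them to a basis and counts photons. If she finds exactly one photon and it lies in $e_h$, she sets $\hat H=h$. Otherwise she sets $\hat H=\bot$.

\begin{lemma}[One-slot detection]
\label{lem:slot}
If $n,d_0\to\infty$ and $dE\to0$, then
\[
\Prb(\hat H\ne\bot)\le dE,\qquad \Prb(\hat H=H)\ge(1-o(1))\,pdE .
\]
\end{lemma}

\begin{proof}
The idlers contain $dE$ photons on average, which gives the first bound. Since $\beta/\sqrt E$ is standard, \eqref{eq:idler} gives
\[
\Prb(\hat H=H)=\E\bigl[|\langle e_H,\beta\rangle|^2e^{-\norm\beta^2}\bigr]
\ge E'\,\E|\langle e_H,\overline Y\rangle|^2-d(d+1)E^2 .
\]
Moreover,
\[
\Re\langle e_H,\overline Y\rangle
=\frac1{\sqrt R}\sum_j\frac{\Re\langle\hat Y_j,Y_j\rangle}{\norm{\hat Y_j}}
\ge\frac1{\sqrt R}\sum_j\bigl(\norm{Y_j}-2\norm{Y_j-\hat Y_j}\bigr).
\]
The right side has mean $(1-o(1))\sqrt d$. Jensen's inequality completes the proof.
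\end{proof}

\subsection{Hiding the activity pattern and the discussion}

Assume $\Lambda\to\infty$ and set
\begin{equation}
E_0=(1-\Lambda^{-1/2})\frac{k_n}{n},\qquad
T=\max\{1,\lceil r^2/E_0\rceil\},\qquad E=TE_0 .
\end{equation}
Let $d_0=\lceil\Lambda\rceil$, and let $R$ be the largest power of two with $d\le e^\Lambda/\Lambda$. Divide the horizon into $K=\lfloor n/(Td)\rfloor$ frames of $T$ slots, leaving any remaining uses idle. Since $r^2\le E\le E_0+r^2=O(e^{-\Lambda})$,
\begin{equation}
d\le L,\quad dE=O(1/\Lambda),\quad \log R=(1-o(1))\Lambda,\quad KdE=(1-o(1))k_n .
\label{eq:params}
\end{equation}

One slot in each frame is active. For every idle slot Bob draws an independent uniform dummy orbit label. His record consists of the $KT$ labels and the $K$ raw key symbols. Give each coordinate a cyclic group structure.

A public codebook assigns to each seed value an activity pattern in $\{1,\dots,T\}^K$ and a mask. Let $O$ be Bob's record plus the mask. Bob announces the masked label after \emph{every} slot, so his timing reveals nothing. After an active slot, Alice unmasks the label and measures. Thus she meets the deadline.

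Alice never speaks, so the idlers may be traced out when analyzing Willie. An active input is then a coherent state with amplitude $\alpha\sim\CN(0,E)$. Willie receives a coherent state with amplitude $\Xi=\sqrt{a_W}\,\alpha+Z_W$. At an active use, $\Xi$ and Bob's outcome are jointly Gaussian with correlation
\begin{equation}
\mu=O(E+|r|).
\label{eq:mu}
\end{equation}
Let $\bar\rho_W$ be Willie's state under a uniformly random pattern.

\begin{lemma}[Joint covering]
\label{lem:cover}
There is a constant $C_0$ such that the following holds for large $n$. First,
\begin{equation}
D(\bar\rho_W\|\tau^{\otimes n})\le\bigl(1-\tfrac32\Lambda^{-1/2}\bigr)\delta .
\label{eq:barrho}
\end{equation}
Second, for every $J$ with $\log J\ge C_0k_n$, some codebook satisfies
\begin{equation}
D(\rho_{OW}\|\pi\otimes\bar\rho_W)\le e^{-k_n/2},\qquad
D(\rho_{OW}\|\pi\otimes\tau^{\otimes n})\le\delta .
\label{eq:cover}
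\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
The first claim is a second-moment estimate in the Fock basis. For the second, each active use contributes a factor $1+O(E)$ to a collision integral, so a random codebook of size $e^{O(KdE)}$ suffices. The full proof is in Appendix~\ref{app:cover}.
\end{proof}

\subsection{From slot decisions to a key}

Only about $pk_n$ slots give Alice a correct symbol, and she does not know which ones. This uncertainty costs $O(k_n)$ nats, which is negligible against $k_n\Lambda$.

\begin{theorem}[Covert key achievability]
\label{thm:ach}
Suppose $r_n\to0$ and $L_n\to\infty$. There is an admissible sequence with deadline $L_n$, in which only Bob speaks, such that
\[
\ell_n\ge(1-o(1))\,pk_n\Lambda,\qquad \log J=O(\sqrt n).
\]
If $r_n=0$ for all $n$, the same key length is achieved with $J=1$.
\end{theorem}

\begin{proof}
Fix a codebook from Lemma~\ref{lem:cover} with $J=\lceil e^{C_0k_n}\rceil$, and write $k=KdE$. By Lemma~\ref{lem:slot} and Chebyshev's inequality, there is an integer $m=(1-o(1))pk$ such that, with probability tending to one, at most $2k$ decisions differ from $\bot$ and at least $m$ are correct. Alice lists all raw key sequences that agree with at least $m$ of her decisions. On this event her list contains Bob's sequence and has at most $4^kR^{K-m}$ entries.

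Bob applies a public permutation to the set of masked raw key sequences and reads his result as $K\log_2R$ bits. He keeps the last $\log_2M$ bits as $S_B$ and announces the rest. Under a random permutation, two distinct sequences give the same announcement with probability at most $M/R^K$. Let $M$ be the largest power of two not exceeding $R^me^{-3k}$. Some permutation then lets Alice recover Bob's sequence with error at most $o(1)+4^ke^{-3k}$.

The pair $(F,S_B)$ is a bijective image of $O$. Hence \eqref{eq:cover} implies \eqref{eq:sec} and \eqref{eq:cov}. By \eqref{eq:params}, $\ell_n=(1-o(1))pk_n\Lambda$.

Now let $r=0$. Then $T=1$, Alice's transmissions do not depend on the seed, and $\rho_W=\bar\rho_W$ is a product state. Run the protocol without a mask on the first $K_0=\lceil K\Lambda^{-3/4}\rceil$ slots. The record $O_1$, equivalently $(F_1,S')$, is exactly uniform. By \eqref{eq:mu} and data processing,
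\[
I(O_1;W_1)\le K_0d\log\frac1{1-\mu^2}=O(\Lambda^{-3/4}).
\]
The argument above, with $k=K_0dE$, shows that Alice recovers $S'$ with probability tending to one. Its length is $(1-o(1))pk_n\Lambda^{1/4}$, which eventually exceeds $C_0k_n$.

Use $S'$ as the seed for the remaining slots, and call their masked record $O_2$. The proof of Lemma~\ref{lem:cover} applies unchanged to fewer slots. The systems $O_2W_2$ depend on the first phase only through Bob's copy of $S'$. Therefore
\begin{align*}
D(\rho_{F_1O_2W}\|\pi\otimes\rho_W)
&\le D(\rho_{F_1W_1}\|\pi\otimes\rho_{W_1})+I(F_1W_1;S')
 +D(\rho_{O_2W_2}\|\pi\otimes\rho_{W_2})\\
&\le I(O_1;W_1)+e^{-k_n/2}=O(\Lambda^{-3/4}).
\end{align*}
This proves secrecy. Adding \eqref{eq:barrho} proves covertness. The second phase uses a fraction $1-o(1)$ of the slots, so the key length is unchanged to first order.
\end{proof}

\section{Converse for Interactive Protocols}
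\label{sec:conv}

If the key is long and secret, Alice and Bob agree on a value that Willie considers unlikely. We show that this event is exponentially rare over a much weaker channel, and we bound the cost of changing the channel.

\begin{remark}[Conditional mutual information is too large]
The quantum analogue of Maurer's bound \cite{Maurer1993} cannot give the square-root law here. Take $\bar n_{\rm in}=0$ in Remark~\ref{rem:two}, and send a two-mode squeezed vacuum of energy $E\downarrow0$ with idler $A'$. Then $I(A';BW)\sim2E\log(1/E)$, while $I(A';W)\sim\frac{a_W}{N_W+1}E\log(1/E)$ \cite{Gagatsos2020}. Thus $I(A';B|W)$ retains the logarithm although $r=-1$.
\end{remark}

\subsection{Photon budget and three-port form}

Let $E_{\rm tot}$ be the sum of the mean photon numbers of Alice's inputs. The variational formula for relative entropy, applied to Willie's total count, gives
\[
\delta\ge\sup_{x\ge0}\bigl\{x(nN_W+a_WE_{\rm tot})-n\log\Tr\tau e^{x\hat N}\bigr\}
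=ng(E_{\rm tot}/n).
\]
Consequently,
\begin{equation}
E_{\rm tot}\le k_n+O(1).
\label{eq:budget}
\end{equation}
This is our only use of covertness.

To attack the key, Willie heterodynes each mode, adds independent $\CN(0,1)$ noise, and divides by $\sqrt{N_W+2}$. Call the result $U$. Put
\[
\varrho=r\sqrt{\frac{N_W}{N_W+2}},\qquad
N'=N_B(1-\varrho^2)\ge\frac{2N_B}{N_W+2}.
\]
For a unit vector $\bm a\in\mathbb C^3$, define an instrument $\cT_{\bm a}$ in two stages.
\begin{enumerate}
\item Split the input into three ports by $\ket\alpha\mapsto\ket{a_1\alpha}\ket{a_2\alpha}\ket{a_3\alpha}$.
\item Heterodyne port 2 to obtain $U$. Pass port 1 through a quantum-limited amplifier of gain $N'+1$, displace it by $\varrho\sqrt{N_B}\,U$, and give it to Bob. Discard port 3.
\end{enumerate}

\begin{lemma}[Three-port form]
\label{lem:ports}
The channel from Alice to $(B,U)$ equals $\cT_{\bm a}$ for a real unit vector $\bm a$. The numbers $p_j=a_j^2$ satisfy $p_3\ge a_W/2$, and $p_1\to p$ as $r\to0$.
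\end{lemma}

\begin{proof}
An instrument is determined by its action on coherent states. On input $\ket\alpha$, we have $U\sim\CN(a_2\alpha,1)$ with $a_2=\sqrt{a_W/(N_W+2)}$. Given $U$, Bob has $\tau_{N'}$ displaced by $\sqrt\eta\,\alpha+\varrho\sqrt{N_B}(U-a_2\alpha)$. This matches $\cT_{\bm a}$ with
\[
a_1=(\sqrt\eta-\varrho\sqrt{N_B}\,a_2)/\sqrt{N'+1}.
\]
Let $x=(\sqrt\eta,\sqrt{a_W})^\top$, and let $\Sigma$ be the covariance of $(Z_B,Z_W)$ plus $\operatorname{diag}(1,2)$. The Schur complement formula gives $a_1^2+a_2^2=x^\top\Sigma^{-1}x\le\eta+a_W/2\le1-a_W/2$.
\end{proof}

Fix a protocol, and let $f$ denote the transcript together with the seed. For fixed $f$, Alice's operations with final key $s$ compose to a positive trace-class operator $\sX_{f,s}$ on the $n$ inputs. We absorb the seed probability into it. Bob's operations with final key $s'$ compose to an effect $\sY_{f,s'}$ on his $n$ outputs. Operations on distinct systems commute. Hence, if the protocol is run over \emph{any} memoryless instrument $\cT$, its outcome has the probability law
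\begin{equation}
\Prb_{\cT}(f,s,s',du)=\Tr\bigl[\sY_{f,s'}\,\cT^{\otimes n}_{du}(\sX_{f,s})\bigr],
\label{eq:product}
\end{equation}
where $\sX$ and $\sY$ do not depend on $\cT$. From now on an event is a measurable set of tuples $(f,s,s',u)$.

\subsection{Changing the channel}

For $0<z\le1/2$, let
\[
\bm q=\bigl(q_1,\tfrac14,\tfrac34-q_1\bigr),\qquad q_1=\frac{zN'}{N'+1},\qquad
a_j(\varphi)=\sqrt{q_j}\,e^{i\varphi_j}.
\]
The three phases are independent and uniform, and they are common to all uses. Given $w:\mathbb N_0\to[0,1]$, put $\sX^w=\sqrt{w(\hat N)}\,\sX\sqrt{w(\hat N)}$. Let $\widetilde P_{z,w}$ be the measure obtained from \eqref{eq:product} by using $\cT_{\bm a(\varphi)}$ and $\sX^w_{f,s}$, and averaging over $\varphi$.

Alice's total photon number cannot simply be measured and truncated, because the measurement could change the feedback and hence her later inputs. The next lemma counts only the photons in the discarded port.

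\begin{lemma}[Change of channel]
\label{lem:change}
Fix $\gamma\in(0,1)$. Suppose that \eqref{eq:budget} holds and that the events $\cB_n$ have probability tending to one over the true channel. If $w(l)\ge2^{-l}$ for $l\le3k_n$, then for large $n$, uniformly in $z$,
\begin{equation}
-\log\widetilde P_{z,w}(\cB_n)\le(p_1+3\gamma)k_n\log\frac1z+O(\sqrt n).
\label{eq:change}
\end{equation}
\end{lemma}

\begin{proof}
Write the $n$-fold splitting isometry as $\sum_{\bm m}\bm a^{\bm m}\sV_{\bm m}$, where $\bm a^{\bm m}=\prod_ja_j^{m_j}$. The operator $\sV_{\bm m}$ does not depend on $\bm a$. It maps the input sector with $l=m_1+m_2+m_3$ photons to the sector with $m_j$ photons in port $j$, summed over all uses.

For a bounded operator $\sV$, let $\norm{\sV}_{\cB}^2$ be the mass that \eqref{eq:product} gives to $\cB=\cB_n$ when $\sV$ replaces the splitting stage. This is a nonnegative quadratic form in $\sV$. For any probability vector $\bm q$, Parseval's identity gives
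\begin{equation}
\E_\varphi\Bigl\|\sum_{\bm m}\bm a(\varphi)^{\bm m}\sV_{\bm m}\sqrt{w(\hat N)}\Bigr\|_{\cB}^2
=\sum_{\bm m}\bm q^{\bm m}w(l)\norm{\sV_{\bm m}}_{\cB}^2 .
\label{eq:parseval}
\end{equation}
When $w=1$, the left side is a probability. Taking $\bm q=\bm m/l$ and using Pinsker's inequality, we obtain for each $j$
\begin{equation}
\bm p^{\bm m}\norm{\sV_{\bm m}}_{\cB}^2\le e^{-lD(\bm m/l\|\bm p)}\le e^{-2(m_j-p_jl)^2/l}.
\label{eq:types}
\end{equation}

Count the photons in port 3 of the true channel. This does not affect the protocol, and the count has mean $p_3E_{\rm tot}$. By Markov's inequality, for large $n$ there is probability at least $\gamma/4$ that $\cB$ occurs and the count is at most $(1+\gamma)p_3k_n$. The triangle inequality gives
\begin{equation}
\frac{\sqrt\gamma}2\le\sum_{\bm m:\ m_3\le(1+\gamma)p_3k_n}\sqrt{\bm p^{\bm m}}\,\norm{\sV_{\bm m}}_{\cB}.
\label{eq:triangle}
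\end{equation}

Call a term typical if $l\le(1+2\gamma)k_n$ and $m_1\le(p_1+3\gamma)k_n$. If the first condition fails, then $p_3l-m_3\ge p_3\gamma l/3$. If only the second fails, then $m_1-p_1l\ge\gamma k_n\ge\gamma l/3$. In both cases $l\ge\gamma k_n$. By \eqref{eq:types}, the atypical terms sum to at most
\[
\sum_{l\ge\gamma k_n}(l+1)^2e^{-p_3^2\gamma^2l/9}=o(1).
\]
There are at most $(3k_n+1)^3$ typical terms. For each of them, \eqref{eq:parseval} with the vector $\bm q$ defining $\widetilde P_{z,w}$ gives
\[
\norm{\sV_{\bm m}}_{\cB}^2\le q_1^{-(p_1+3\gamma)k_n}\,8^{3k_n}\,\widetilde P_{z,w}(\cB).
\]
Substitute this in \eqref{eq:triangle} and use $\log(1/q_1)=\log(1/z)+O(1)$.
\end{proof}

The modified channel has a classical description. Put $\overline{b_1}=a_1(\varphi)\sqrt{(N'+1)/N'}$, $\overline{b_2}=a_2(\varphi)$, and $b_3=\sqrt{3/4-z}$. For independent standard $G_1,U,G_2\in\mathbb C^n$, define
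\[
V=\sqrt{1-\varrho^2}\,G_1+\varrho U,\qquad \zeta=b_1G_1+b_2U+b_3G_2 .
\]
Write $h[\sX](\zeta)=e^{\norm\zeta^2}\bra\zeta\sX\ket\zeta$ and $y_{f,s'}(v)=\bra{\sqrt{N_B}v}\sY_{f,s'}\ket{\sqrt{N_B}v}$. Then
\begin{equation}
\widetilde P_{z,w}(\cB)=\sum_{f,s,s'}\E\bigl[\mathbf 1_{\cB}(f,s,s',U)\,h[\sX^w_{f,s}](\zeta)\,y_{f,s'}(V)\bigr].
\label{eq:classical}
\end{equation}
To check this, take a coherent input $\ket\alpha$. The weight $e^{2\Re\langle\alpha,\zeta\rangle-\norm\alpha^2}$ shifts $G_1$ by $\overline{b_1}\alpha$ and $U$ by $\overline{b_2}\alpha$. Giving Bob the state $\ket{\sqrt{N_B}V}$ then reproduces $\cT_{\bm a(\varphi)}$. Given $\varphi$ and $V=v$,
\begin{equation}
U\sim\CN(\varrho v,(1-\varrho^2)I),\quad
\zeta\sim\CN(bv,(1-|b|^2)I),\quad |b|\le\sqrt z+|\varrho|/2,
\label{eq:cond}
\end{equation}
where $b=b_1\sqrt{1-\varrho^2}+b_2\varrho$.

\subsection{The correlation and deadline bounds}

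Willie ranks keys by nonnegative scores $\lambda_{f,s}(u)$. With $\lambda_f=\sum_s\lambda_{f,s}$, consider agreement on a key of low score:
\[
\cB_\theta=\{s=s',\ \lambda_{f,s}(u)\le\theta\lambda_f(u)\}.
\]

\begin{lemma}[Correlation bound]
\label{lem:corr}
Let $r\ne0$, $z=\varrho^2/4$, and $w(l)=\mathbf 1\{l\le3k_n\}$. There are scores such that $\widetilde P_{z,w}(\cB_\theta)\le\theta e^{70k_n}$ for every $\theta>0$.
\end{lemma}

\begin{proof}[Proof sketch]
Willie evaluates a smoothed version of Alice's weight $h$ at his own observation. Because $|b|\le|\varrho|$, its conditional mean dominates that of the weight in \eqref{eq:classical}. Hypercontractivity and its reverse control the fluctuations within $e^{O(k_n)}$, whatever the number of modes. See Appendix~\ref{app:corr}.
\end{proof}

\begin{lemma}[Deadline bound]
\label{lem:deadline}
For each $\kappa>1$ there is $c_\kappa\in(0,1)$ with the following property. Suppose the protocol has deadline $L\ge\log n$, and put $L'=\min\{L,\sqrt n\}$. Assume $\varrho^2\le c_\kappa/L'$, and take $z=c_\kappa/(4L')$, $w(l)=2^{-l}$, and $\lambda_{f,s}=\Tr\sX_{f,s}$. Then, for large $n$ and every $\theta>0$,
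\[
\widetilde P_{z,w}(\cB_\theta)\le\theta^{1-1/\kappa}e^{\sqrt n}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
If Bob receives only noise, $\cB_\theta$ has probability at most $\theta$. The likelihood ratio against that experiment factors over blocks, and a martingale controls its $\kappa$th moment. See Appendix~\ref{app:deadline}.
\end{proof}

\begin{theorem}[Interactive converse]
\label{thm:conv}
Every admissible sequence of protocols with deadline $L_n$ satisfies the following.
\begin{enumerate}
\item[(a)] If $r_n\to0$ and $L_n\ge\log n$, then $\ell_n\le(1+o(1))\,pk_n\Lambda$.
\item[(b)] If $\inf_n|r_n|>0$, then $\ell_n=O(\sqrt n)$, whatever the deadline.
\end{enumerate}
Both bounds remain valid if \eqref{eq:cov} is weakened to $D(\rho_W\|\tau^{\otimes n})\le\delta$.
\end{theorem}

\begin{proof}
Set $\theta=nJ/M=ne^{-\ell_n}$. Given any scores, Willie can list the keys $s$ for which $\lambda_{f,s}(U)>\theta\lambda_f(U)$ for at least one seed value. The list has at most $J/\theta=M/n$ entries. By \eqref{eq:sec} and Pinsker's inequality, it contains $S_B$ with probability at most $1/n+\sqrt{\epsilon_n/2}$. With \eqref{eq:rel}, this gives $\Prb(\cB_\theta)\to1$, so Lemma~\ref{lem:change} applies.

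Fix $\gamma\in(0,1)$. When $r_n\ne0$, Lemmas~\ref{lem:change} and~\ref{lem:corr} give
\begin{equation}
\ell_n\le(p_1+3\gamma)k_n\log r_n^{-2}+O(\sqrt n).
\label{eq:corrbound}
\end{equation}
This proves (b).

For (a), also fix $\kappa>1$. If $\varrho^2>c_\kappa/L'$, then $\log r_n^{-2}\le\Lambda+O(1)$, and we use \eqref{eq:corrbound}. Otherwise $\log L'\le\Lambda+O(1)$, and we use Lemmas~\ref{lem:change} and~\ref{lem:deadline}. In either case,
\[
\ell_n\le\frac{\kappa}{\kappa-1}(p_1+3\gamma)k_n\Lambda+O(\sqrt n).
\]
Now $\Lambda\to\infty$ and $p_1\to p$. Divide by $k_n\Lambda$, let $n\to\infty$, and then let $\gamma\downarrow0$ and $\kappa\to\infty$.
\end{proof}

\begin{corollary}[Key-length law]
\label{cor:law}
If $r_n\to0$ and $L_n\ge\log n$, the optimal net key length is \eqref{eq:main}. For fixed $r$ and no deadline, it is
\[
\bigl(1+o(1)\bigr)\frac{\eta}{2(N_B+1)}\sqrt{\frac{\delta n}{c_W}}\,\log n\quad\text{if }r=0,
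\qquad O(\sqrt n)\quad\text{if }r\ne0 .
\]
In the model of Remark~\ref{rem:two}, the first case occurs exactly when $\bar n_{\rm in}=\bar n_{\rm env}$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:ach} and~\ref{thm:conv}.
\end{proof}

For $r=0$, the coefficient is the entanglement-assisted covert capacity formula of \cite{Gagatsos2020}, written in terms of the two marginal channels. It holds even when $N_B\ge\eta$, so that Bob's channel is entanglement breaking, and even when Willie collects most of the light.

\section{Key Requirement of Block-Activity Codes}
\label{sec:activity}

We now compare this supply of key with the demand in \cite{Qian2026}, where there is no public discussion. A message is a binary pattern of weight at most $K\le N/2$ on $N$ blocks, and idle blocks carry the innocent input. Bob applies a fixed, key-independent measurement to each use. He decides each block as a function of its outcomes and the key.

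\begin{proposition}[Necessary key length]
\label{prop:key}
Consider such a code on the channel of Remark~\ref{rem:two} with $\eta\le1/2$ and a key uniform on $J$ values. Suppose that, averaged over the key, every message has error probability at most $1/6$ and a state at Willie within relative entropy $\delta$ of $\tau^{\otimes n}$. Then
\[
\log J\ge K\log(N/2)-2\delta-2\log2 .
\]
\end{proposition}

\begin{proof}
Willie can simulate Bob's outcomes. He attenuates by $\eta/(1-\eta)$, adds noise $N_B-\eta N_W/(1-\eta)\ge0$, and applies Bob's measurement.

For a given key, let $\alpha_j$ be the false-alarm probability of block $j$. Call the key good if $\sum_j\alpha_j\le1$. Under a key that is not good, the all-idle message has error above $1/2$. Hence at most one third of the keys are not good.

For a pattern $x$ of weight $K$, let Willie test whether some good key decodes to $x$. When $x$ is sent, the test accepts with probability at least $1-1/6-1/3=1/2$. For each good key, $\sum_x\prod_{j:x_j=1}\alpha_j\le1/K!$. Thus for some $x$ the idle acceptance probability is at most $J/[K!\binom NK]\le J(2/N)^K$. Data processing gives $\delta\ge\frac12\log[(N/2)^K/J]-\log2$.
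\end{proof}

The codes of \cite{Qian2026} have $K=\Theta(\sqrt n/\log n)$. Their $O(\sqrt n)$ key is therefore of optimal order for $\eta\le1/2$. At equal temperatures, with public messages from Bob and no storage deadline, Theorem~\ref{thm:ach} produces $\Theta(\sqrt{n\log n})$ nats from no seed in only $n/\log n$ uses. This exceeds what the code consumes over the whole horizon.

\section{Conclusion}
\label{sec:conclusion}

Covertness fixes the number of photons that Alice can send, but it does not fix the amount of key that each photon yields. For vanishing background correlation and a deadline of at least $\log n$, that amount is asymptotically $p\log\min\{\sqrt n,L,r^{-2}\}$. With independent backgrounds, the logarithmic gain known from pre-shared entanglement is available for key generation using quantum storage at the sender alone. Any fixed nonzero correlation removes the gain, and interaction cannot restore it.

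The protocol assumes a known channel, trusted noise, and ideal idler storage. Its public discussion is long and is taken to consume no channel uses. We have not determined the square-root coefficient for fixed $r\ne0$, or whether it is always positive. Deadlines below $\log n$, rate-limited discussion, and active wardens also remain open.

\appendices

\section{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}

We first bound the divergence of $\bar\rho_W$, which is diagonal in the Fock basis. The likelihood ratio of one frame against the idle state is the average of $T$ slot ratios. Under the idle state these are independent with mean one. Each is at least
\[
\bigl(1+a_WE/(N_W+1)\bigr)^{-d}=1-O(dE).
\]
Summing a geometric series shows that each has second moment $(1-2c_WE^2)^{-d}$. Using $x\log x-x+1\le(x-1)^2/(2\min\{1,x\})$, we obtain
\[
D(\bar\rho_W\|\tau^{\otimes n})\le\frac{Kc_WdE^2}{T}\bigl(1+O(dE)\bigr)
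\le nc_WE_0^2\bigl(1+O(1/\Lambda)\bigr).
\]
Since $nc_WE_0^2=(1-\Lambda^{-1/2})^2\delta$, this proves \eqref{eq:barrho}.

Next draw the $J$ pattern--mask pairs independently and uniformly. Let $P_j$ be the density of $(O,\Xi^n)$ under the $j$th pair, with $\Xi=Z_W$ at idle uses. Its mean over the codebook is $\pi\times\bar P$, where $\bar P$ is the density of $\Xi^n$ under a uniform pattern. Let $\phi$ be the $\CN(0,N_W)$ density. Every pattern has $Kd$ active uses, so
\[
\bar P\ge(1+a_WE/N_W)^{-Kd}\phi^{\otimes n}.
\]

At an active use, the pair formed by Bob's outcome and $\Xi/\sqrt{N_W}$ has covariance $I+\Delta$ with $\norm\Delta=O(E+|r|)$. Its likelihood ratio against a standard pair has second moment $1/\det(I-\Delta^2)$. This is $1+O(E)$ because $r^2\le E$. Quantization maps the standard law to the uniform law and cannot increase this moment. Masks and dummy labels do not change it. Hence
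\[
\int\frac{P_j^2}{\pi\times\bar P}\le(1+O(E))^{Kd}\le e^{(C_0-1)k_n}
\]
for a constant $C_0$.

Willie's state is prepared from $\Xi^n$. Data processing, the bound $D\le\chi^2$, and independence of the pairs give
\[
\E\,D(\rho_{OW}\|\pi\otimes\bar\rho_W)
\le\E\,\chi^2\Bigl(\frac1J\sum_jP_j\Bigm\|\pi\times\bar P\Bigr)
\le\frac{e^{(C_0-1)k_n}}J\le e^{-k_n}.
\]
Because $\E\rho_{OW}=\pi\otimes\bar\rho_W$, we also have
\[
\E\,D(\rho_{OW}\|\pi\otimes\tau^{\otimes n})
=\E\,D(\rho_{OW}\|\pi\otimes\bar\rho_W)+D(\bar\rho_W\|\tau^{\otimes n})
\le(1-\Lambda^{-1/2})\delta .
\]
By Markov's inequality, the two bounds in \eqref{eq:cover} fail with probabilities at most $e^{-k_n/2}$ and $1-\Lambda^{-1/2}$. Their sum is below one for large $n$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:corr}}
\label{app:corr}

We use two dimension-free facts about Gaussian measure. Write $\norm\psi_q=(\E|\psi(G)|^q)^{1/q}$.

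First, a real polynomial $\psi$ of degree at most $2k$ satisfies $\norm\psi_3\le2^k\norm\psi_2$ \cite[Ch.~5]{Janson1997}. H\"older's inequality gives $\norm\psi_2\le\norm\psi_{1/2}^{1/10}\norm\psi_3^{9/10}$, so
\begin{equation}
\norm\psi_{1/2}\le\norm\psi_1\le\norm\psi_3\le2^{10k}\norm\psi_{1/2}.
\label{eq:moments}
\end{equation}

Second, let $\mathsf T_c\psi(x)=\E\psi(cx+\sqrt{1-c^2}\,G)$. Borell's reverse hypercontractivity \cite{Borell1982} states that $\norm{\mathsf T_c\psi}_{q}\ge\norm\psi_{q'}$ when $\psi\ge0$, $q<q'<1$, and $c^2\le(1-q')/(1-q)$. In particular,
\begin{equation}
\norm{1/\mathsf T_c\psi}_3\le1/\norm\psi_{1/2}\qquad\text{if }c^2\le1/8 .
\label{eq:borell}
\end{equation}

\emph{The scores.} Put $k=\lfloor3k_n\rfloor$, and let $\Pi_l$ project onto $l$ photons. A common shift of the phases $\varphi$, together with a rotation of $G_2$, multiplies $\zeta$ by a phase and leaves $(U,V)$ unchanged. In \eqref{eq:classical} we may therefore replace $h[\sX^w_{f,s}]$ by its phase average
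\[
h_{f,s}=\sum_{l\le k}h[\Pi_l\sX_{f,s}\Pi_l].
\]
Let $h_f=\sum_sh_{f,s}$, and define
\[
\lambda_{f,s}(u)=\E\,h_{f,s}(u+3G).
\]
Terms with $h_{f,s}\equiv0$ contribute nothing. For all other terms the score is strictly positive.

\emph{A monotonicity property.} Each $h\in\{h_{f,s},h_f\}$ is a finite sum of terms $|P|^2$, with $P$ a homogeneous holomorphic polynomial of some degree $l\le k$. Expand $P(av+\sigma G)=\sum_ja^{l-j}\sigma^jP_j(v,G)$, where $P_j$ is homogeneous of degree $j$ in $G$. These terms are orthogonal by circular symmetry. Thus
\begin{equation}
\E\,h(av+\sigma G)=\sum_{i+j\le k}c_{ij}(v)\,|a|^{2i}\sigma^{2j},\qquad c_{ij}(v)\ge0 .
\label{eq:mono}
\end{equation}

\emph{The estimate.} Set $\sigma^2=10-\varrho^2$ and $\bar h(v)=\E\,h(\varrho v+\sigma G)$. Condition on $\varphi$ and $V=v$. By \eqref{eq:cond}, $|b|\le|\varrho|$ and $\E[\lambda_f(U)\mid v]=\bar h_f(v)$. Hence \eqref{eq:moments} and \eqref{eq:mono} give
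\[
\norm{h_{f,s}(\zeta)}_3\le2^{10k}\bar h_{f,s}(v),\qquad
\norm{\lambda_f(U)}_3\le2^{10k}\bar h_f(v).
\]
The variable $\lambda_{f,s}(U)$ has the law of $\mathsf T_c\psi(G)$, where $\psi(x)=h_{f,s}(\varrho v+\sigma x)$ and $c^2=(1-\varrho^2)/\sigma^2\le1/10$. By \eqref{eq:borell} and \eqref{eq:moments},
\[
\norm{1/\lambda_{f,s}(U)}_3\le2^{10k}/\bar h_{f,s}(v).
\]
On $\cB_\theta$ we have $1\le\theta\lambda_f(U)/\lambda_{f,s}(U)$. Insert this factor in \eqref{eq:classical} and apply H\"older's inequality. The factor $\bar h_{f,s}(v)$ cancels, leaving
\begin{align*}
\widetilde P_{z,w}(\cB_\theta)
&\le\theta\,2^{30k}\sum_{f,s'}\E\bigl[\bar h_f(V)\,y_{f,s'}(V)\bigr]\\
&\le\theta\,2^{30k}10^k\sum_{f,s'}\E\Bigl[h_f\Bigl(\frac{\varrho V+\sigma G}{\sqrt{10}}\Bigr)y_{f,s'}(V)\Bigr],
\end{align*}
where the second step uses \eqref{eq:mono}.

The last sum is at most one. Indeed, $h_f$ is bounded by the phase average of $\sum_sh[\sX_{f,s}]$. For each phase $\vartheta$, the vector $\zeta'=e^{i\vartheta}(\varrho V+\sigma G)/\sqrt{10}$ is standard. Consider the memoryless channel that heterodynes its input to obtain $\zeta'$, draws $V$ from its conditional law given $\zeta'$, and outputs $\ket{\sqrt{N_B}V}$. The sum with weight $\sum_sh[\sX_{f,s}](\zeta')$ is the total probability \eqref{eq:product} over this channel. Finally, $(10\cdot2^{30})^k\le e^{70k_n}$. \hfill$\square$

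\section{Proof of Lemma~\ref{lem:deadline}}
\label{app:deadline}

Fix $\varphi$; all bounds below are uniform in it. By \eqref{eq:cond}, $|b|^2\le c_\kappa/L'$. We require $c_\kappa\le1/(4\kappa)$ and reduce it further below.

The event $\cB_\theta$ does not involve $U$. Averaging the weight in \eqref{eq:classical} over $\zeta$ given $V=v$ yields $\Tr[\sX_{f,s}\Omega(v)]$, where
\begin{equation}
\Omega(v)=e^{\beta\cdot a^\dagger}\omega^{\hat N}e^{\bar\beta\cdot a}
=e^{\norm\beta^2/(1-\omega)}\,\mathsf D\,\omega^{\hat N}\mathsf D^\dagger,\qquad
\beta=\frac{bv}{\sqrt2},\quad \omega=\frac{1-|b|^2}2 .
\label{eq:Omega}
\end{equation}
Here $a$ is the vector of annihilation operators, and $\mathsf D$ is displacement by $\beta/(1-\omega)$. Both forms can be checked on coherent states. The operator $\Omega(v)$ is a tensor product over uses, and $\norm{\Omega(v)}\le e^{|b|^2\norm v^2}$.

Let $\Q$ be the experiment in which Alice's inputs are set aside and Bob receives $\ket{\sqrt{N_B}V}$ with $V$ standard. Its law is $\Tr\sX_{f,s}\;y_{f,s'}(v)$ times the Gaussian law of $V$. Therefore
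\[
\Q(\cB_\theta)\le\theta\sum_{f,s'}\lambda_f\,\E\,y_{f,s'}(V)=\theta .
\]
Let $\hat\rho$ be the conditional state of the set-aside inputs given all classical data, including Alice's memories at the deadlines. Put $\Gamma=\Tr[\hat\rho\,\Omega(V)]$. For the fixed $\varphi$, the mass of $\cB_\theta$ is
\[
\E_\Q[\mathbf 1_{\cB_\theta}\Gamma]\le\theta^{1-1/\kappa}(\E_\Q\Gamma^\kappa)^{1/\kappa}.
\]
It suffices to prove $\E_\Q\Gamma^\kappa\le e^{\sqrt n}$. If $L\ge\sqrt n$, the norm bound gives $\E_\Q\Gamma^\kappa\le(1-\kappa|b|^2)^{-n}\le e^{\sqrt n}$.

Now let $\log n\le L<\sqrt n$. Alice's memory is classical at each deadline, so $\hat\rho$ is a tensor product over blocks. Each factor is determined by the data available at the end of its block. Accordingly, $\Gamma$ is a product of one factor $x$ per block. We will show that
\begin{equation}
\E_\Q[x^\kappa\mid\text{earlier blocks}]\le1+(1+2\kappa)e^{-L}.
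\label{eq:block}
\end{equation}
There are at most $n$ blocks, so this gives $\E_\Q\Gamma^\kappa\le e^{1+2\kappa}$, as needed. From here on, $\hat\rho$, $V$, $\beta$, and $\Omega$ refer to one block, with uses $1,\dots,d$ and $d\le L$.

\emph{A mean-zero correction.} Let $\ket{\varepsilon_t}=e^{\beta_ta_t^\dagger}\ket0$, and define
\[
\sK=\sum_{t=1}^d\Bigl(\bigotimes_{i<t}\ket{\varepsilon_i}\bra0\Bigr)\otimes
\bigl(\ket{\varepsilon_t}-\ket0\bigr)\bra0\otimes I_{>t},\qquad
\xi=2\Re\Tr[\hat\rho\,\sK].
\]
The $t$th term depends only on $V_1,\dots,V_t$ and has mean zero in $V_t$. It acts only on inputs $1,\dots,t$, which are emitted before $V_t$ is drawn and are never touched again. Thus $\xi$ has conditional mean zero, even when there is feedback inside the block.

The range of $\sK$ is orthogonal to the vacuum, and the sum telescopes to give $\sK\ket0=(\Omega-I)\ket0$. To bound its norm, decompose a vector according to its first occupied mode $t$, with $t=d+1$ for the vacuum. On that component, $\sK$ acts as $\exp(\sum_{i<t}\beta_ia_i^\dagger)-I$. The $j$th Taylor term multiplies the norm by at most $\norm\beta^j/\sqrt{j!}$. For fixed $j$, the images of different components are orthogonal, because the $(j+1)$th photon in time order lies in mode $t$, or is absent if $t=d+1$. Hence
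\[
\norm\sK\le\sum_{j\ge1}\frac{\norm\beta^j}{\sqrt{j!}}\le e^{\norm\beta^2},
\qquad\text{and}\qquad \norm\sK\le2\norm\beta\ \text{ if }\norm\beta\le\tfrac12 .
\]

\emph{Small $\beta$.} A passive rotation places $\beta$ in one mode, where $\norm{[a^\dagger-a,\omega^{\hat N}]}\le2$ for $\omega\le1/2$. Thus \eqref{eq:Omega} gives $\norm{\Omega-\omega^{\hat N}}=O(\norm\beta)$ for $\norm\beta\le1$, with an absolute constant. The self-adjoint operator $\Omega-I-\sK-\sK^\dagger$ annihilates the vacuum, and $\omega^{\hat N}\le1/2$ on the orthogonal complement. There is therefore an absolute $\beta_0\in(0,1/2]$ such that $\norm\beta\le\beta_0$ implies
\[
\Omega-I-\sK-\sK^\dagger\preceq-\tfrac14\bigl(I-\ket0\bra0\bigr).
\]
Put $\nu^2=1-\bra0\hat\rho\ket0$. Then $0\le x\le1+\xi-\nu^2/4$. By Cauchy--Schwarz, $|\xi|\le2\nu\norm\sK\le4\nu\norm\beta$. If also $\norm\beta\le1/(8\kappa)$, then $|\kappa\xi|\le1/2$ and $\kappa^2\xi^2\le\kappa\nu^2/4$. It follows that
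\begin{equation}
x^\kappa\le e^{\kappa\xi-\kappa\nu^2/4}\le e^{\kappa\xi-\kappa^2\xi^2}\le1+\kappa\xi .
\label{eq:pointwise}
\end{equation}
Choose $c_\kappa$ with $2\sqrt{c_\kappa}\le\min\{\beta_0,1/(8\kappa)\}$. Then \eqref{eq:pointwise} holds whenever $\norm V^2\le8L$.

\emph{Large $\beta$.} For every $V$, the norm bounds give $x^\kappa-1-\kappa\xi\le(1+2\kappa)e^{\norm V^2/4}$. Moreover,
\[
\E\bigl[e^{\norm V^2/4}\mathbf 1\{\norm V^2>8L\}\bigr]\le e^{-2L}\,\E\,e^{\norm V^2/2}\le e^{-2L}2^L\le e^{-L}.
\]
Since $\xi$ has conditional mean zero, \eqref{eq:block} follows. \hfill$\square$

\end{document}
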